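# Contextual Decision Making under Sobolev Smoothness: The Limits of Weighting and the Value of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual decisions are often made by minimizing a weighted sum of past costs. When the expected cost of each decision has $s$ Sobolev derivatives in $d$ covariates, Hong, Huang, and Li (2026) bound the regret of kernel ridge weights by $n^{-\nu/(2\nu+d)}$, up to a logarithm, where $\nu=s-d/2$. This is $d/2$ derivatives short of the regression rate $n^{-s/(2s+d)}$. We study how much of the shortfall can be recovered when $\nu\ge1$. We first find the optimal regret exponent for covariate-based weights of arbitrary sign. With $k$ decision variables, such weights recover nothing once $\nu k\ge d$, which can happen with a single decision variable. We then show that the best exponent that any procedure can guarantee in every decision dimension is
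$$\min\Big\{\frac{s}{2s+d},\ \frac{\nu}{2\nu+d-\min\{\nu,2\}}\Big\}.$$
In particular, the regression rate is available in every decision dimension if and only if $s\ge d^2/4$. This exponent is attained by a predictor with a convex fitted objective, which improves polynomially on every covariate-based weighting rule. Without convex costs, the kernel ridge exponent is the best one valid in every decision dimension.

## 1. Introduction

A planner who sets inventory or capacity usually observes some information about demand before acting. Past records show what each candidate decision would have cost under other conditions. Predict-then-optimize (PtO) methods smooth these costs across conditions and minimize the result (Bertsimas and Kallus 2020, Bertsimas and Koduri 2022).

Write $X\in[0,1]^d$ for the context, $Y$ for the outcome, and $c(z;x,y)$ for a cost that is convex in the decision $z\in\mathbb R^k$. The objective is $h(z;x)=\mathbb E[c(z;X,Y)\mid X=x]$. A weighted PtO method minimizes
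$$\hat h(z;x)=\sum_{i=1}^n\omega_i(x)\,c(z;X_i,Y_i).\tag{1}$$
Hong et al. (2026) show that nonnegative covariate-based weights gain little from high smoothness, and they analyze kernel ridge regression (KRR) as the efficient alternative. Their Proposition 1 assumes that each function $h(z;\cdot)$ lies in a ball of the Sobolev space $H^s$. It bounds the regret of KRR by
$$O\big(n^{-\nu/(2\nu+d)}\sqrt{\log n}\big),\qquad \nu=s-d/2.\tag{2}$$
This exponent represents PtO in their comparison of predictive and generative methods, and they leave its tightness open.

There is a natural reason to expect slack in (2). The proof controls the largest error over contexts, while regret averages over contexts. For any one decision, the average error can be made of order $n^{-s/(2s+d)}$. We therefore ask: *Are the missing $d/2$ derivatives lost by the analysis, by the method, or by the decision problem itself?*

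The first part of the answer concerns the method. Each decision has its own Sobolev budget and can spend it on the few contexts where that decision is optimal. We construct convex problems of this kind, even for $k=1$. They give the exact exponent of covariate-based weights and show that (2) is optimal among such weights precisely when $\nu k\ge d$.

The second part concerns convexity. If the mean of a random convex function is nearly constant on a convex set, the function is nearly affine there in mean square. Only $k+1$ directions then carry substantial noise. We use this fact at all scales to analyze a nonlinear predictor whose exponent exceeds that of every covariate-based weighting rule.

The third part concerns the problem. When $s<d^2/4$ and $k$ is large, no procedure, predictive or generative, attains the regression rate. Our lower and upper bounds have the same exponent as $k$ grows. They also match for each fixed $k$ with $\nu k\le d$ or $4s\ge d\min\{d,k\}$. For the remaining fixed values of $k$, a gap in the exponent remains.

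### 1.1. Related Literature

The closest result is (2), and we know of no sharper guarantee under its assumptions with $\nu\ge1$. Bertsimas and Koduri (2022) develop KRR-based objective prediction with finite-sample guarantees. Wang et al. (2024) obtain the exponent $1/(d+2)$ for Nadaraya–Watson weights. Hu et al. (2022) study linear costs, and Akhavan et al. (2024) study bandit feedback with Hölder-continuous dependence on the context. Ciliberto et al. (2020) analyze the rule (1) for structured prediction, with a regularity condition on one vector-valued regression function. Hu and Simchi-Levi (2026) exploit the sharing of one Sobolev norm across states in reinforcement learning. In our model the norm is bounded separately for each decision, and this changes the rates.

Linear smoothers are known to be suboptimal for spatially inhomogeneous regression functions (Nemirovski 1985, Donoho and Johnstone 1998). They are rate optimal for an $H^s$ ball under $L^2$ loss, where the rate is that of Stone (1982). Their failure here comes from the minimization over decisions. Our estimator adapts the multiresolution constraints of Nemirovski (1985); see also Grasmair et al. (2018).

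Several proof devices have earlier sources. The nested cubes in our first construction follow Whitney (1935), and our second uses the paraboloid lifting of Voronoi diagrams (Edelsbrunner and Seidel 1986). Carmon et al. (2024) exploit the nonnegativity of the nonlinear part of a convex loss in a setting without covariates. We also use barycentric spanners (Awerbuch and Kleinberg 2008) and semiconcavity of value functions (Cannarsa and Sinestrari 2004).

Section 2 states the model. Section 3 treats weighting rules, and Section 4 treats general procedures. Section 5 compares them, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem Formulation

An instance consists of a feasible set $\mathcal Z$, a measurable cost $c$, and a law of $(X,Y)$. The next three assumptions restate Assumptions 1–4 of Hong et al. (2026), whose $d_x$ and $d_z$ are our $d$ and $k$.

**Assumption 1.** The set $\mathcal Z\subset\mathbb R^k$ is nonempty, compact, and convex, with diameter at most $D$. Each $c(\cdot;x,y)$ is convex and $G$-Lipschitz, and $|c|\le M$.

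**Assumption 2.** The context has a density on $\mathcal X=[0,1]^d$ with values in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le1\le p_{\max}$.

**Assumption 3.** For each $z\in\mathcal Z$, the function $h(z;\cdot)$ is $L$-Lipschitz and $\|h(z;\cdot)\|_{H^s(\mathcal X)}\le B$.

As in that paper, $s$ is an integer. We assume throughout that $\nu=s-d/2\ge1$. This omits only $\nu=1/2$, for which (2) is already weaker than the Nadaraya–Watson bound.

Fix the positive constants above, and let $\mathcal P_k$ be the resulting class of instances. A procedure knows $\mathcal Z$, $c$, and these constants. It maps $n$ independent observations and a new context $X$ to a decision $\hat z(X)$. Its regret is
$$\mathcal R_n=\mathbb E\Big[h(\hat z(X);X)-\min_{z\in\mathcal Z}h(z;X)\Big].$$
A family of procedures has *exponent* $\alpha$ if the infimum of $\sup_{\mathcal P_k}\mathcal R_n$ over the family is $n^{-\alpha+o(1)}$. The *minimax exponent* refers to the family of all procedures. Dimensions are fixed as $n$ grows, constants may depend on them, and all bounds are stated for sufficiently large $n$.

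Our results use three parameters:
$$\sigma=\max\Big\{\nu,\frac{2s}{k+2}\Big\},\qquad \tau=\frac{2(s-\sigma)}{k},\qquad\theta=\min\{\nu,2\}.$$
If $\nu k\le d$, then $\sigma=\tau=2s/(k+2)$. If $\nu k\ge d$, then $\sigma=\nu$ and $\tau=d/k$. In both cases,
$$1\le\sigma<s,\qquad 0<\tau\le\sigma,\qquad k\tau\le d,\qquad 2\sigma+k\tau=2s.\tag{3}$$

## 3. Weighted Predict-then-Optimize

### 3.1. The Exact Exponent of Weighting

We retain the requirement of Hong et al. (2026) that weights be determined by the covariates, and we drop their sign conditions.

**Assumption 4 (Covariate-Based Weights).** The decision minimizes (1), where $\omega(x)\in\mathbb R^n\setminus\{0\}$ is a function of $(x,X_1,\dots,X_n)$ only.

This covers local polynomial regression and Matérn or Gaussian KRR, with any tuning that does not use the outcomes.

**Theorem 1 (Optimal Covariate-Based Weights).** *For every $\kappa>0$ there is $c_0>0$ such that every procedure satisfying Assumption 4 has*
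$$\sup_{\mathcal P_k}\mathcal R_n\ge c_0\,n^{-\frac{\sigma}{2\sigma+d}-\kappa}.$$
*Piecewise polynomial least-squares weights attain $\sup_{\mathcal P_k}\mathcal R_n=O\big((\log n/n)^{\sigma/(2\sigma+d)}\big)$.*

Thus the exponent in (2) can be improved by other weights exactly when $\nu k<d$. If $\nu\ge d$, it is already sharp for scalar decisions. The proof is in Appendix A.

### 3.2. Why Smoothness Is Lost

A bump of width $w$ and height $w^\nu$ has $H^s$ norm of order one. A single regression function can contain only a bounded number of such bumps. A decision problem can contain one in a constant fraction of all cells of width $w$, provided that different cells involve different decisions.

The difficulty is to make each decision optimal in its own cell while preserving convexity and smoothness. We do so with nested convex wells. The coarse location of the context selects a ball of good decisions, and each finer location selects a smaller ball inside it. A fixed decision is affected by only a few of these selections. A weighting rule must then resolve every cell, which makes it too noisy on a simple linear problem.

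## 4. Multiscale Predict-then-Optimize

### 4.1. Convexity Preservation by Constraint

Let $\mathcal H$ be the set of functions $g:\mathcal Z\times\mathcal X\to[-M,M]$ that are convex and $G$-Lipschitz in $z$ and satisfy Assumption 3. We select a member of $\mathcal H$ that agrees with the data on local comparisons among decisions.

A *contrast* is a signed measure $\lambda=\sum_{l=1}^{k+2}a_l\delta_{z_l}$ with $z_l\in\mathcal Z$ and $|a_l|\le1$. Write $\lambda g(x)=\sum_l a_lg(z_l;x)$ and $\lambda c_i=\sum_l a_lc(z_l;X_i,Y_i)$. Let $\|\lambda\|_*$ be the supremum of $|\int f\,d\lambda|$ over $G$-Lipschitz functions with $|f|\le M$.

Put $\ell=\log n$ and $N=n/(A\ell)$, where $A$ is a sufficiently large constant. A dyadic cube $Q\subseteq\mathcal X$ of side $b$ is *admissible* if $Nb^d\ge1$. Let $\varphi_Q$ be the vector of monomials of degree less than $s$, in coordinates that map $Q$ to the unit cube.

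The *multiscale predictor* is any $\hat h\in\mathcal H$ such that, for all admissible $Q$ and all contrasts $\lambda$,
$$\Big\|\sum_{X_i\in Q}\varphi_Q(X_i)\big(\lambda c_i-\lambda\hat h(X_i)\big)\Big\|\le A\Big[\Big(\ell\sum_{X_i\in Q}(\lambda c_i)^2\Big)^{1/2}+\ell\|\lambda\|_*+\frac1n\Big].\tag{4}$$
If no such function exists, set $\hat h=0$. The set $\mathcal H$ is compact in the uniform norm, so the choice can be made measurably. The decision minimizes $\hat h(\cdot;x)$, which is a convex program. Fitting is an infinite-dimensional convex feasibility problem, and we make no claim about its running time.

### 4.2. Statistical Efficiency

The analysis rests on three lemmas. The first shows that each contrast is learned according to its own noise level. Let $|f|_{s,Q}$ be the $L^2(Q)$ norm of the derivatives of order $s$, and let
$$\mathsf V_Q(\lambda)=\sup_{x\in Q}\mathbb E[(\lambda c_1)^2\mid X_1=x].$$

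**Lemma 1.** *With probability at least $1-2/n$, the function $h$ satisfies (4), and $e=\hat h-h$ obeys*
$$\sup_Q|\lambda e|\le C\Big(b^\nu|\lambda e|_{s,Q}+\sqrt{\frac{\mathsf V_Q(\lambda)}{Nb^d}}+\frac{\|\lambda\|_*}{Nb^d}+\frac1n\Big)\tag{5}$$
*for all contrasts $\lambda$ and all admissible cubes $Q$, where $b$ is the side of $Q$.*

The second lemma turns convexity into a variance bound. Write $\operatorname{osc}_Sf=\sup_Sf-\inf_Sf$.

**Lemma 2.** *Let $S\subseteq\mathcal Z$ be compact and convex. If a contrast $\lambda$ has its atoms in $S$ and annihilates affine functions, then*
$$\mathbb E[(\lambda c_1)^2\mid X_1=x]\le C\operatorname{osc}_Sh(\cdot;x).$$

The third shows that, on average, optimal decisions remain nearly optimal at neighboring contexts. For $g\in\mathcal H$, define
$$\Gamma_Q(g)=\sup\big\{g(z;x)-\min g(\cdot;x):\ x,x'\in Q,\ z\in\arg\min g(\cdot;x')\big\}.$$

**Lemma 3.** *The average of $\Gamma_Q(g)$ over the dyadic cubes of side $W$ is at most $CW^\theta(1+\log(1/W))$.*

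Combining the lemmas across scales gives the regret bound. Define
$$\alpha_{\rm cvx}=\min\Big\{\frac s{2s+d},\frac\nu{2\nu+d-\theta}\Big\},\qquad \alpha_{\rm Lip}=\min\Big\{\frac s{2s+d},\frac\sigma{2\sigma+d-2\tau}\Big\}.$$

**Theorem 2 (Regret of the Multiscale Predictor).** *The multiscale predictor satisfies*
$$\sup_{\mathcal P_k}\mathcal R_n\le C\,n^{-\max\{\alpha_{\rm cvx},\,\alpha_{\rm Lip}\}}(\log n)^{5/2}.$$

The exponent $\alpha_{\rm cvx}$ does not depend on $k$. The exponent $\alpha_{\rm Lip}$ uses only Lipschitz continuity in the decision. Since $\sigma<s$ and $\tau>0$, it always exceeds the exponent of Theorem 1.

### 4.3. The Limit for All Procedures

**Theorem 3 (Minimax Lower Bound).** *For every $\kappa>0$ there is $c_0>0$ such that every procedure has $\sup_{\mathcal P_k}\mathcal R_n\ge c_0n^{-\alpha-\kappa}$ for each of the following values of $\alpha$:*

*(i) $\alpha=s/(2s+d)$;*

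*(ii) $\alpha=\sigma/(\sigma+d-\tau)$;*

*(iii) $\alpha=(\nu+2d/q)/(2\nu+d-2)$, provided that $\nu\ge2$ and $q=k-d-3\ge1$.*

Part (i) is the classical regression bound. Parts (ii) and (iii) place the information about the best decision in rare outcomes. Together with Theorem 2, they identify the best replacement for (2).

**Corollary 1.**

*(a) The number $\alpha_{\rm cvx}$ is the largest $\alpha$ for which the minimax regret is at most $n^{-\alpha+o(1)}$ for every fixed $k$.*

*(b) The minimax exponent is $s/(2s+d)$ whenever $4s\ge d\min\{d,k\}$, and in particular for $k\le2$. It equals $s/(2s+d)$ for all $k$ if and only if $4s\ge d^2$.*

*(c) If $\nu k\le d$, the minimax exponent is $\min\big\{\frac s{2s+d},\frac{2s}{(k+2)d}\big\}$.*

The proofs for this section are in Appendix B.

## 5. Comparing Weighted and Multiscale Prediction

Hong et al. (2026) identify a tension between convexity and statistical efficiency among weighting rules. For general procedures, convexity of the cost improves the attainable rate. The next result isolates this effect.

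**Proposition 1.** *If convexity of the cost is removed from Assumption 1, the minimax exponent is $\alpha_{\rm Lip}$ for every $k$. It tends to $\nu/(2\nu+d)$ as $k\to\infty$.*

Thus (2) has the best exponent that holds in all decision dimensions without using convexity. Table 1 illustrates the results.

**Table 1.** Regret exponents; larger is better.

| $(d,s)$ | $k$ | KRR bound (2) | Best weights | Minimax, convex costs | Minimax, general costs |
|---|---|---|---|---|---|
| $(4,4)$ | 2 | 1/4 | 1/4 | 1/3 | 1/3 |
| $(4,4)$ | $\to\infty$ | 1/4 | 1/4 | 1/3 | 1/4 |
| $(10,7)$ | 1 | 1/7 | 7/29 | 7/24 | 7/24 |
| $(10,7)$ | 5 | 1/7 | 1/7 | 1/5 | 1/5 |
| $(10,7)$ | $\to\infty$ | 1/7 | 1/7 | 1/6 | 1/7 |

In the first row, worst-case regret $\epsilon$ requires about $\epsilon^{-4}$ observations with the best weights. About $\epsilon^{-3}$ suffice for the multiscale predictor.

## 6. Conclusion

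When $\nu k\ge d$, the loss of $d/2$ derivatives in the KRR guarantee is shared by all covariate-based weights. A convex multiscale fit recovers part of this loss in every decision dimension, and all of it when $s\ge d^2/4$. No procedure has a better exponent valid for all $k$.

Three questions remain. The minimax exponent for a fixed $k$ is undetermined when $\nu k>d$ and $4s<d\min\{d,k\}$. We have not identified the subpolynomial factors. Finally, the predictor establishes what is statistically attainable, and a practical implementation requires further work.

# Appendix

Implicit constants do not depend on $n$ or on the instance. In the lower bounds, $X$ is uniform. It suffices there to verify Assumptions 1 and 3 with some constants independent of $n$, because rescaling $\mathcal Z$ and $c$ changes regret by a constant factor.

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For a cube $Q$ of side $b$, let $\psi_Q$ be its rescaled copy. Let the *core* $Q^\circ$ be the corresponding copy of $[1/4,3/4]^d$. Then $\|\psi_Q\|_{H^s}^2\lesssim b^{d-2s}$ and $\|\nabla\psi_Q\|_\infty\lesssim1/b$. Write $n_Q$ for the number of observations in $Q$.

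## A. Proofs in Section 3

### A.1. A Family of Nested Convex Wells

**Lemma 4.** *Fix an integer $J\ge1$. Let $m$ be a multiple of four with $m^\tau\ge5$, and put $w=m^{-J}$ and $r=w^\tau$. Let $\mathcal Z$ be the ball of radius three centered at the origin. There exist:*

- *disjoint cubes of side $w$, called leaves, whose cores have total volume $2^{-d(J+1)}$;*
- *a point $u_Q$ with $\|u_Q\|\le2$ for each leaf $Q$;*
- *a random depth $T\in\{0,\dots,J\}$ for which $\pi=\mathbb P(T=J)$ lies in $[w^{\sigma-\tau+s/J},w^{\sigma-\tau}]$;*
- *functions $H_0,\dots,H_J$ on $\mathcal Z\times\mathcal X$, for each assignment $\xi$ of signs to the leaves.*

*With $H=\mathbb EH_T$ and $\gamma=2^{-J-2}\pi$, they have the following properties.*

*(a) Each $H_t(\cdot;x)$ is convex, 1-Lipschitz, and uniformly bounded. For $t<J$, it does not depend on $\xi$. Flipping $\xi_Q$ changes $H_J$ by $\psi_Q(x)$ times a function of $z$ bounded by $10r$.*

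*(b) The function $H$ satisfies Assumption 3 with constants independent of $m$ and $\xi$.*

*(c) If $x$ lies in the core of a leaf $Q$, then $H(z;x)\ge H(u_Q;x)+2\gamma\xi_Q(z-u_Q)_1$, with equality for $\|z-u_Q\|\le r$.*

*Proof.* **Step 1: Cubes and balls.** Build a tree with root $\mathcal X$ and depth $J$. The children of a cube at level $j$ are the $(m/2)^d$ cubes of side $m^{-j-1}$ that tile its core. The volume claim follows.

Let $r_j=m^{-\tau j}$ and $a=\lfloor m^\tau\rfloor$. Assign the children of each cube as evenly as possible to the points of the grid $(a\sqrt k)^{-1}\{1,\dots,a\}^k$. Since $k\tau\le d$, each grid point is used at most $Cm^{d-k\tau}$ times. Put $u_{\mathcal X}=0$. If a child $Q'$ of a level-$j$ cube $Q$ is assigned to the grid point $v$, put $u_{Q'}=u_Q+r_jv$. All these points have norm at most $5/4$.

Let $U_Q$ be the closed ball of radius $5r_j$ about $u_Q$. Because $5r_{j+1}\le r_j$, the ball $U_{Q'}$ lies within distance $2r_j$ of $u_Q$. For a fixed $z$, the condition $z\in U_{Q'}$ confines $v$ to a ball of radius $5/a$, which contains a bounded number of grid points. Induction gives
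$$\#\{Q\text{ at level }j:\ z\in U_Q\}\le C^jm^{(d-k\tau)j}.\tag{6}$$

**Step 2: Convex functions.** Put $\mu_0=0$ and $\mu_{j+1}=\mu_j+2^{1-j}r_j$. For $Q$ at level $j$, define
$$K_Q(z)=\mu_j+2^{-j}\|z-u_Q\|.$$
Let $F_Q$ be the maximum of these functions over $Q$ and its ancestors. For a child $Q'$, we have $K_Q\le\mu_{j+1}\le K_{Q'}$ on $U_{Q'}$. For all $z$,
$$K_{Q'}(z)-K_Q(z)\le2^{-j-1}\big(5r_j-\|z-u_Q\|\big).$$
It follows by induction that $F_Q=K_Q$ on $U_Q$, and that $F_{Q'}=F_Q$ outside $U_Q$. Define
$$\Phi_Q(z)=\begin{cases}\max\{F_Q(z),\ \mu_j+5\cdot2^{-j}r_j\},&j<J,\\ \max\{F_Q(z),\ \mu_J+2^{-J}(2r+\xi_Q(z-u_Q)_1/2)\},&j=J.\end{cases}$$

Each $\Phi_Q$ is convex and 1-Lipschitz on $\mathbb R^k$, and equals $F_Q$ outside $U_Q$. Hence $\Phi_{Q'}-\Phi_Q$ vanishes outside $U_Q$ and is bounded by $10r_j$. Likewise, the two versions of a leaf function differ by at most $10r$. For $j<J$, every point of $U_Q$ minimizes $\Phi_Q$. For $j=J$, the affine term attains the maximum when $\|z-u_Q\|\le r$.

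**Step 3: Dependence on the context.** Write $Q^-$ for the parent of $Q$, and set
$$H_t(z;x)=\Phi_{\mathcal X}(z)+\sum_{j=1}^t\ \sum_{Q\text{ at level }j}\psi_Q(x)\big(\Phi_Q(z)-\Phi_{Q^-}(z)\big).$$
Let $Q$ be the deepest tree cube of level at most $t$ that contains $x$. If $Q$ is the root, then $H_t=\Phi_{\mathcal X}$. Otherwise, the bumps of its strict ancestors equal one at $x$, so
$$H_t(\cdot;x)=(1-\psi_Q(x))\Phi_{Q^-}+\psi_Q(x)\Phi_Q.$$
This proves (a).

Choose $T$ with $\mathbb P(T\ge j)=m^{-s-(\sigma-\tau)(j-1)}$ for $1\le j\le J$. The bounds on $\pi$ follow from (3).

Fix $z$. The level-$j$ bumps in $H(z;\cdot)$ have disjoint supports, and their coefficients are at most $10m^{-s-\sigma(j-1)}$ in absolute value. By (6), at most $Cm^{d+(d-k\tau)(j-1)}$ coefficients are nonzero. The squared Sobolev norm of this level is therefore at most
$$C\,m^{d+(d-k\tau)(j-1)}\,m^{-2s-2\sigma(j-1)}\,m^{(2s-d)j}=C\,m^{(2s-2\sigma-k\tau)(j-1)}=C.$$
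Its Lipschitz constant is at most $Cm^{j-s-\sigma(j-1)}\le C$. Summing over the $J$ levels proves (b).

On the core of a leaf $Q$, the function $H$ equals $\pi\Phi_Q$ plus a nonnegative combination of the functions of its strict ancestors. These functions are all minimized on $U_Q$. The affine term in $\Phi_Q$ now gives (c). ∎

### A.2. Proof of Theorem 1

**Step 1: Setup for the lower bound.** Apply Lemma 4 with $w\asymp n^{-1/(2\sigma+d)}$. Condition on the training covariates and the query $x$. Define
$$\rho=\frac{\sum_i\omega_i}{\|\omega\|},\qquad C_J=10\cdot2^{J+2},\qquad\rho_0=C_J\sqrt{2nw^d},\qquad\epsilon=\frac1{4\rho_0}\asymp w^\sigma.$$

**Step 2: The case $\rho\le\rho_0$.** Consider the cost $yz_1$ with $Y=\epsilon+\varepsilon$, where $\varepsilon$ is an independent fair sign. The sum $\sum_i\omega_i\varepsilon_i$ is symmetric and has fourth moment at most $3\|\omega\|^4$. By the Paley–Zygmund inequality, it is at most $-\|\omega\|/2$ with probability at least $3/32$.

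Since $\epsilon\sum_i\omega_i\le\|\omega\|/4$, the fitted slope is then negative. The true slope is $\epsilon$, so the conditional expected regret is at least a constant times $\epsilon$.

**Step 3: The case $\rho>\rho_0$.** Suppose that $x$ lies in the core of a leaf $Q$ with $n_Q\le2nw^d$. For an additional sign $\zeta$, consider the noiseless instance with cost $H(z;x)-\gamma\zeta z_1$. Formally, the outcome records $\zeta$ and the sign of the leaf containing the context, if there is one.

Fix the signs of all other leaves, and compare the two instances with $\zeta=\xi_Q=\pm1$. Denote their fitted objectives by $\hat h^\pm$ and their decisions by $\hat z^\pm$. By Lemma 4(c), comparison with $u_Q-\xi_Qre_1$ shows that the regret of $z$ is at least
$$\gamma\big(r+\xi_Q(z-u_Q)_1\big).$$
If both regrets were below $\gamma r/2$, we would have $\hat z^-_1-\hat z^+_1>r$. Optimality of the two decisions gives
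$$(\hat h^--\hat h^+)(\hat z^-;x)\le(\hat h^--\hat h^+)(\hat z^+;x).$$
Lemma 4(a) and the Cauchy–Schwarz inequality would then imply
$$2\gamma r\sum_i\omega_i\le20\pi r\Big|\sum_i\omega_i\psi_Q(X_i)\Big|\le20\pi r\,\|\omega\|\sqrt{n_Q}.$$
This contradicts $\rho>\rho_0$. Thus the regret, averaged over independent fair signs $(\zeta,\xi)$, is at least $\gamma r/8$.

**Step 4: Completion of the lower bound.** By Markov's inequality, the query lies in the core of a leaf with $n_Q\le2nw^d$ with probability at least $2^{-d(J+1)-1}$. The weights are the same in all instances. The regret in Step 2 plus the average regret in Step 3 is therefore at least
$$c_0\min\{\epsilon,\gamma r\}\gtrsim w^{\sigma+s/J}.$$
Taking $J$ large proves the lower bound.

**Step 5: The upper bound.** We use two standard facts. First, the Bramble–Hilbert lemma and Sobolev embedding (Brenner and Scott 2008, Chapter 4) give, on a cube of side $b$,
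$$\inf_{\deg P<s}\ \sup_Q|f-P|\le Cb^\nu|f|_{s,Q}.\tag{7}$$
Second, with probability at least $1-1/n$, all admissible cubes satisfy
$$n_Q\le Cnb^d,\qquad\Sigma_Q:=\sum_{X_i\in Q}\varphi_Q(X_i)\varphi_Q(X_i)^\top\succeq C^{-1}nb^dI.\tag{8}$$
This follows from Assumption 2, Bernstein's inequality for each entry, and a union bound over at most $2n$ cubes. The constant is uniform over all sufficiently large $A$.

Choose a dyadic $b\asymp(\ell/n)^{1/(2\sigma+d)}$. For $x$ in a dyadic cube $Q$ of that side, set
$$\omega_i(x)=\varphi_Q(x)^\top\Sigma_Q^{-1}\varphi_Q(X_i)\mathbf 1\{X_i\in Q\}.$$
If (8) fails, use equal weights. Under (8), these weights reproduce polynomials of degree below $s$. They satisfy $\sum_i|\omega_i|\le C$ and $\|\omega\|^2\le C/(nb^d)$. Hoeffding's inequality and an $n^{-1}$-net of $\mathcal Z$ bound the expected supremum of the noise over $z$ by $C\sqrt{\ell/(nb^d)}\lesssim b^\sigma$.

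By (7), the bias at $z$ is at most $Cb^\nu|h(z;\cdot)|_{s,Q}$ on $Q$. It is thus at most $Cb^\nu$ uniformly, and at most $Cb^s$ in $L^2(\mathcal X)$ for each $z$. It is also $C$-Lipschitz in $z$. An $\eta$-net bounds the integral of its supremum over $z$ by $C(\eta+\eta^{-k/2}b^s)$. Take $\eta=b^{2s/(k+2)}$. The better of the two bounds is $Cb^\sigma$, and regret is at most twice the uniform error over $z$. ∎

## B. Proofs in Section 4

### B.1. Proof of Lemma 1

Condition on covariates satisfying (8). For a cube and a contrast, put
$$\hat v^2=\sum_{X_i\in Q}(\lambda c_i)^2,\qquad v^2=\sum_{X_i\in Q}\mathbb E[(\lambda c_i)^2\mid X_i].$$
Since $|\lambda c_i|\le\|\lambda\|_*$, Bernstein's inequality gives
$$\Big\|\sum_{X_i\in Q}\varphi_Q(X_i)(\lambda c_i-\lambda h(X_i))\Big\|\le C\big(v\sqrt\ell+\ell\|\lambda\|_*\big),$$
$$|\hat v^2-v^2|\le C\big(v\sqrt\ell\,\|\lambda\|_*+\ell\|\lambda\|_*^2\big).$$
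The failure probability is smaller than any prescribed power of $1/n$ for a suitable $C$. The second inequality implies $|\hat v-v|\le C\sqrt\ell\,\|\lambda\|_*$.

Take a union bound over admissible cubes and over contrasts whose atoms and coefficients lie in $n^{-3}$-nets. There are polynomially many of these. Rounding a contrast changes the vector sum, $v$, $\hat v$, and $\|\lambda\|_*$ by $O(n^{-2})$. Hence $h$ satisfies (4) for large $A$.

Subtracting the constraints for $h$ and $\hat h$ yields, for every contrast,
$$\Big\|\sum_{X_i\in Q}\varphi_Q(X_i)\lambda e(X_i)\Big\|\le C\Big(\sqrt{\ell nb^d\,\mathsf V_Q(\lambda)}+\ell\|\lambda\|_*+\frac1n\Big).$$
Approximate $\lambda e$ by a polynomial $\mathbf a^\top\varphi_Q$ as in (7). The vector on the left differs from $\Sigma_Q\mathbf a$ by at most $Cn_Qb^\nu|\lambda e|_{s,Q}$. Bounding $\|\mathbf a\|$ by (8) gives (5). ∎

### B.2. Proof of Lemma 2

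Choose a simplex of maximal volume in $S$, with volume measured in the affine hull of $S$. Let $\mathcal V(S)$ be its vertex set, which has at most $k+1$ elements. By Cramer's rule and maximality, the barycentric coordinates $\beta_v(z)$ of every $z\in S$ lie in $[-1,1]$.

Let $z_0$ be the average of the vertices. For $z\in S$, put $z'=z_0-(z-z_0)/k$. Its barycentric coordinates are at least $(1-\beta_v(z))/k\ge0$, so $z'\in S$.

Let $f=c(\cdot;x,y)$. Since $z_0$ is in the relative interior of $S$, there is an affine minorant $f_0$ of $f$ on $S$ that agrees with $f$ at $z_0$. Because $z+kz'=(k+1)z_0$,
$$0\le(f-f_0)(z)\le(f-f_0)(z)+k(f-f_0)(z')=f(z)+kf(z')-(k+1)f(z_0).$$
The conditional expectation of the right side is at most $(k+1)\operatorname{osc}_Sh(\cdot;x)$. Since $\lambda$ annihilates $f_0$,
$$\mathbb E[|\lambda c_1|\mid X_1=x]\le(k+2)(k+1)\operatorname{osc}_Sh(\cdot;x).$$
The claim follows from $|\lambda c_1|\le(k+2)M$. ∎

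### B.3. Proof of Lemma 3

If $\nu=1$, then $\Gamma_Q(g)\le2L\sqrt d\,W$. Suppose that $\nu>1$. Extend each $g(z;\cdot)$ to $\mathbb R^d$, with support in $[-1,2]^d$ and $H^s$ norm at most $CB$. Put
$$g^*=\inf_zg(z;\cdot),\qquad R=4d^2W,\qquad\eta=CW^\theta(1+\log(1/W)).$$
On any ball of radius $R$, each $g(z;\cdot)$ is within $\eta$ of its linearization at the center. Indeed, Fourier inversion and the Cauchy–Schwarz inequality bound the remainder by
$$C\Big(\int_{\mathbb R^d}\frac{\min\{W^4\|\zeta\|^4,\ W^2\|\zeta\|^2\}}{(1+\|\zeta\|)^{2s}}\,d\zeta\Big)^{1/2}\le\eta.$$
Define the discrete Laplacian
$$\mathcal Lf(x)=\sum_{l=1}^d\big(f(x+Re_l)+f(x-Re_l)-2f(x)\big).$$
Then $|\mathcal Lg(z;\cdot)|\le2d\eta$. Using decisions that approach the infimum at a given point also gives $\mathcal Lg^*\le2d\eta$ everywhere.

Fix $x_0,x'\in Q$ and a minimizer $z$ at $x'$. The function $f=g(z;\cdot)-g^*$ is nonnegative and vanishes at $x'$. On the ball of radius $R$ about $x_0$, it is within $2\eta$ of a supremum of affine functions, which is convex.

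Let $O$ be the convex hull of the points $x_0\pm Re_l$, and let $F$ be the largest value of $f$ at these points. Since $Q\subset O$, approximate convexity gives $\sup_Qf\le F+4\eta$.

Next, $\|x'-x_0\|_1\le R/(4d)$. We can therefore write $x_0=(1-t)x'+tx''$ with $t=1/(4d)$ and $x''\in O$. This gives $f(x_0)\le F/(4d)+4\eta$. As $f\ge0$,
$$F/2-8d\eta\le\mathcal Lf(x_0)\le2d\eta-\mathcal Lg^*(x_0).$$
Consequently, $\Gamma_Q(g)\le C\eta-2\mathcal Lg^*(x_0)$ for every $x_0\in Q$.

Integrate this inequality over $x_0\in\mathcal X$. The function $\mathcal Lg^*$ has integral zero on $\mathbb R^d$ and is supported in a fixed bounded set. Hence
$$-\int_{\mathcal X}\mathcal Lg^*=\int_{\mathbb R^d\setminus\mathcal X}\mathcal Lg^*\le C\eta.\qquad∎$$

### B.4. Proof of Theorem 2

Work on the event of Lemma 1. Its complement contributes at most $4M/n$ to the regret. Since (5) holds for all contrasts simultaneously, we may choose contrasts that depend on the data. Steps 1–4 establish the exponent $\alpha_{\rm cvx}$, and Step 5 establishes $\alpha_{\rm Lip}$.

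**Step 1: Scales.** Put $\epsilon=N^{-\alpha_{\rm cvx}}$ and $w=\epsilon^{1/\nu}$. Let $W_j=2^{-j}$ for $0\le j\le J$, where $J$ is the largest index with $W_J\ge w$. Let $b_j$ be the smallest dyadic side length at least $(\epsilon W_j^{d/2})^{1/s}$. Since $\epsilon\le W_j^\nu$, we have $b_j\le W_j$.

The expression $N\epsilon^2(\epsilon W^{d/2})^{d/s}W^{-\theta}$ is monotone in $W$. By the definition of $\alpha_{\rm cvx}$, it is at least one at both $W=1$ and $W=w$. Therefore,
$$\frac1{Nb_j^d}\le\frac{\epsilon^2}{W_j^\theta}\le\epsilon.\tag{9}$$
In particular, dyadic cubes of side at least $b_j$ are admissible.

**Step 2: Relevant decisions.** For a dyadic cube $Q$, let $S_Q$ be the closed convex hull of all minimizers of $h(\cdot;x)$ and $\hat h(\cdot;x)$ with $x\in Q$. These sets decrease as cubes are subdivided. Define
$$E_Q=\sup_{S_Q\times Q}|e|,\qquad\Delta_Q=\sup_{x\in Q}\operatorname{osc}_{S_Q}h(\cdot;x).$$
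The regret at each $x\in Q$ is at most $2E_Q$.

For $x,x'\in Q$, a minimizer of $h(\cdot;x')$ has regret at most $\Gamma_Q(h)$ at $x$. A minimizer of $\hat h(\cdot;x')$ has regret at most $\Gamma_Q(\hat h)+2E_Q$ there. Convexity extends these bounds to the hull, so
$$\Delta_Q\le\Gamma_Q(h)+\Gamma_Q(\hat h)+2E_Q.\tag{10}$$
Let $\bar E_j$ and $\bar\Delta_j$ denote averages over cubes of side $W_j$. Set
$$\Theta=\max\Big\{1,\ \max_{j\le J}\bar\Delta_j/W_j^\theta\Big\}<\infty.$$

**Step 3: A chain of affine interpolations.** Using the simplex from Appendix B.2, define
$$\Pi_Q(z)=\sum_{v\in\mathcal V(S_Q)}\beta_v(z)\delta_v,\qquad z\in S_Q.$$
For a cube with parent $Q^-$, let $\Lambda_Q=\{\delta_v-\Pi_{Q^-}(v):v\in\mathcal V(S_Q)\}$. For the root, let $\Lambda_{\mathcal X}=\{\delta_v:v\in\mathcal V(S_{\mathcal X})\}$. Each set contains at most $k+1$ contrasts.

Consider nested cubes $Q_0\supset\dots\supset Q_j$ with sides $W_0,\dots,W_j$. The map $\Pi_{Q_{i-1}}$ is affine. For $z\in S_{Q_j}$, it follows that
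$$\Pi_{Q_i}(z)-\Pi_{Q_{i-1}}(z)=\sum_{v\in\mathcal V(S_{Q_i})}\beta_v(z)\big(\delta_v-\Pi_{Q_{i-1}}(v)\big).$$
Telescoping and using $|\beta_v|\le1$ gives
$$E_{Q_j}\le\sum_{i=0}^j\sum_{\lambda\in\Lambda_{Q_i}}\sup_{Q_j}|\lambda e|+\sup_{z\in S_{Q_j}}\sup_{Q_j}\big|(\delta_z-\Pi_{Q_j}(z))e\big|.\tag{11}$$

Fix $\lambda\in\Lambda_{Q_i}$. Let $R$ be the dyadic cube of side $b=\max\{b_i,W_j\}$ that contains $Q_j$. Then $R\subseteq Q_i$. Lemma 2 gives $\mathsf V_R(\lambda)\le C\Delta_{Q_{i-1}}$ for $i\ge1$. For $i=0$, boundedness gives the same inequality with the convention $\Delta_{Q_{-1}}=1$. By (5) and (9),
$$\sup_{Q_j}|\lambda e|\le C\Big(b^\nu|\lambda e|_{s,R}+\epsilon\sqrt{\Delta_{Q_{i-1}}/W_i^\theta}+\epsilon\Big).\tag{12}$$

We average (12) over $Q_j$, noting that $\|\lambda e\|_{H^s}\le2(k+2)B$. If $b=W_j$, the first term is at most $CW_j^\nu$. If $b=b_i$, we use the fact that all subcubes of $Q_i$ share the same contrasts. The Cauchy–Schwarz inequality bounds the average of the first term by
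$$Cb_i^\nu(b_i/W_i)^{d/2}\le C\epsilon\le CW_j^\nu.$$
By Jensen's inequality, the remaining terms average to at most $C\epsilon\sqrt\Theta$.

For the last term in (11), apply Lemmas 1 and 2 on $Q_j$ itself. The resulting bound is $C\big(W_j^\nu+\epsilon\sqrt{\Delta_{Q_j}/W_j^\theta}\big)$. Since $J+1\le C\ell$ and $\epsilon\le W_j^\nu$, we conclude that
$$\bar E_j\le C\ell\,W_j^\nu\sqrt\Theta.\tag{13}$$

**Step 4: Closing the bound.** Combine (10), (13), and Lemma 3. Since $\theta\le\nu$, we obtain $\bar\Delta_j\le C\ell W_j^\theta\sqrt\Theta$ for every $j\le J$. Thus $\Theta\le C\ell\sqrt\Theta$, which gives $\Theta\le C\ell^2$. Applying (13) with $j=J$ yields
$$\bar E_J\le C\ell^2N^{-\alpha_{\rm cvx}}\le Cn^{-\alpha_{\rm cvx}}\ell^{5/2}.$$
The regret averaged over contexts is at most $2p_{\max}\bar E_J$.

**Step 5: A chain of nets.** This step does not use convexity. Redefine $\epsilon=N^{-\alpha_{\rm Lip}}$ and $w=\epsilon^{1/\sigma}$. Let $\eta_i=2^{-i}$ for $0\le i\le I$, where $I$ is the largest index with $\eta_I\ge w^\tau$. By (3), $\eta_i\ge\epsilon$. Let $b_i$ be the smallest dyadic side length at least $(\epsilon\eta_i^{k/2})^{1/s}$. Then $b_I\asymp w$. Checking the endpoints $\eta=1$ and $\eta=w^\tau$, as in Step 1, gives
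$$\frac1{Nb_i^d}\le\frac{\epsilon^2}{\eta_i^2}\le1.$$

Choose $D\eta_i$-nets of $\mathcal Z$ with at most $C\eta_i^{-k}$ points. Map $z$ to a nearest point $z_I$ of the finest net. Recursively map $z_i$ to a nearest point $z_{i-1}$ of the preceding net. The contrasts $\delta_{z_0}$ and $\delta_{z_i}-\delta_{z_{i-1}}$ form families $\Lambda_i$ of size at most $C\eta_i^{-k}$.

Each $\lambda\in\Lambda_i$ has $\|\lambda\|_*\le C\eta_i$ and $\mathsf V_Q(\lambda)\le C\eta_i^2$. Applying (5) on cubes of side $b_i$ gives
$$\int_{\mathcal X}\max_{\lambda\in\Lambda_i}|\lambda e|\le C\epsilon+Cb_i^\nu\Big(b_i^d\sum_Q\sum_{\lambda\in\Lambda_i}|\lambda e|_{s,Q}^2\Big)^{1/2}\le C\epsilon+Cb_i^s\eta_i^{-k/2}\le C\epsilon.$$

It remains to bound $e(z;x)-e(z_I;x)$. If $\tau=\sigma$, Lipschitz continuity bounds it by $C\epsilon$. Otherwise $\sigma=\nu$, and (5) at side $b_I$ bounds it by $C(w^\nu+\epsilon)\le C\epsilon$, uniformly in $z$ and $x$. Therefore $\int\sup_z|e|\le C\ell\epsilon$, which completes the proof. ∎

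### B.5. Proof of Theorem 3

We use Assouad's method (Tsybakov 2009, Chapter 2) in the following form.

**Lemma 5.** *Consider instances with common $(\mathcal Z,c)$, indexed by signs $\xi_Q$ on disjoint cubes. Suppose that flipping one sign changes the law of the data by at most $1/2$ in total variation. Suppose also that, at every $x\in Q^\circ$, the regrets of any decision before and after flipping $\xi_Q$ sum to at least $\Delta$. Then every procedure has regret at least $\Delta\,|\bigcup_QQ^\circ|/4$ on some instance.*

*Proof.* Fix $x\in Q^\circ$ and all other signs. The two data laws have a common part of mass at least $1/2$, so the two expected regrets sum to at least $\Delta/2$. Average over the signs and integrate over $x$. ∎

**Part (i).** Partition $\mathcal X$ into cubes of side $w$. Take $\mathcal Z=[0,1]^k$ and $c=yz_1$. Let $Y\in\{-1,1\}$ have conditional mean $\frac12w^s\sum_Q\xi_Q\psi_Q(x)$. The assumptions hold, and $\Delta=w^s/2$. Flipping a sign gives Kullback–Leibler divergence at most $Cnw^{d+2s}$. Choose $w\asymp n^{-1/(2s+d)}$ with a small constant, and apply Pinsker's inequality and Lemma 5.

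**Part (ii).** Use Lemma 4, and draw an independent depth $T$ for each observation. The outcome records $T$. If $T=J$ and the context lies in a leaf, it also records the sign of that leaf. Let the cost be $H_T(z;x)$. By Lemma 4(a), this is a single function of $(z,x,y)$ for all $\xi$, and its conditional mean is $H$.

Flipping $\xi_Q$ affects the data only if an observation in $Q$ has $T=J$. The total variation distance is therefore at most
$$n\pi w^d\le nw^{d+\sigma-\tau}.$$
Lemma 4(c) gives $\Delta=4\gamma r\gtrsim w^{\sigma+s/J}$. Choose $w\asymp n^{-1/(\sigma+d-\tau)}$ with a small constant, apply Lemma 5, and take $J$ large.

**Part (iii).** Partition $\mathcal X$ into cubes of side $w$ with centers $x_Q$. Choose unit vectors $v_Q\in\mathbb R^{q+1}$ at pairwise distances at least $\eta$, where $\eta\asymp w^{d/q}$ and $\eta\le1$. Put
$$t=\eta^2/16,\qquad\pi=w^2/8,\qquad\gamma=w^\nu/16.$$
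Since $\nu\ge2$, we have $\gamma\le\pi/2$. Write $z=(u,a,v,b)\in\mathbb R^d\times\mathbb R\times\mathbb R^{q+1}\times\mathbb R$, and define
$$\mathcal Z=\operatorname{conv}\{(x_Q,\|x_Q\|^2,v_Q)\}_Q\times[0,1],\qquad\phi_Q(z)=(\langle v,v_Q\rangle-1+tb)_+.$$
Each $\phi_Q$ is convex and 2-Lipschitz, with values in $[0,t]$. If $\phi_Q(z)>0$, then $\|v-v_Q\|^2<2t<\eta^2/4$. Thus at most one of these functions is nonzero at any decision.

For $x\in Q$ and $y\in\{0,1\}$, set
$$c(z;x,y)=a-2\langle x,u\rangle-\pi tb+\pi\sum_{Q'\ne Q}\phi_{Q'}(z)+y\phi_Q(z).$$
Let $\mathbb P(Y=1\mid X=x)=\pi+\gamma\xi_Q\psi_Q(x)$. Assumption 1 holds, and
$$h(z;x)=a-2\langle x,u\rangle-\pi tb+\pi\sum_Q\phi_Q(z)+\gamma\sum_Q\xi_Q\psi_Q(x)\phi_Q(z).$$
For fixed $z$, this is an affine function of $x$ plus at most one bump, of width $w$ and height at most $w^\nu$. Assumption 3 follows.

Fix $x\in Q^\circ$. For $Q'\ne Q$, a coordinatewise comparison gives
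$$\|x-x_{Q'}\|^2-\|x-x_Q\|^2\ge w^2/2.$$
Express $(u,a,v)$ as a convex combination of the vertices, with total weight $\mu$ on those other than the vertex of $Q$. With $h_0=\|x_Q\|^2-2\langle x,x_Q\rangle$, we have
$$a-2\langle x,u\rangle\ge h_0+\mu w^2/2,\qquad\phi_Q(z)\ge tb-2\mu.$$
It follows that
$$h(z;x)\ge h_0+\gamma\xi_Qtb+\mu(w^2/2-3\pi)\ge h_0+\gamma\xi_Qtb,$$
with equality when $\mu=0$. The regret of $z$ is thus at least $\gamma tb$ if $\xi_Q=1$, and at least $\gamma t(1-b)$ if $\xi_Q=-1$. We may take $\Delta=\gamma t\asymp w^{\nu+2d/q}$.

Flipping a sign gives Kullback–Leibler divergence at most $Cnw^d\gamma^2/\pi\le Cnw^{2\nu+d-2}$. Choose $w\asymp n^{-1/(2\nu+d-2)}$ with a small constant, and apply Lemma 5. ∎

### B.6. Proof of Corollary 1

For (a), Theorem 2 gives the exponent $\alpha_{\rm cvx}$ for every $k$. As $k\to\infty$, the exponent in Theorem 3(ii) tends to $\nu/(\nu+d)$. The exponent in part (iii) tends to $\nu/(2\nu+d-2)$. Use the former if $\nu\le2$ and the latter if $\nu>2$, together with part (i).

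For (b), direct calculation shows that $\alpha_{\rm Lip}=s/(2s+d)$ exactly when $4s\ge kd$. Similarly, $\alpha_{\rm cvx}=s/(2s+d)$ exactly when $2\theta s\ge d^2$. If $\nu\ge2$, this condition is $4s\ge d^2$. Otherwise, either $\nu=1$ with $d$ even, or $\nu=3/2$ with $d$ odd. In these cases both $2\theta s\ge d^2$ and $4s\ge d^2$ hold exactly when $d\le3$. Now apply Theorem 2, Theorem 3(i), and part (a).

For (c), we have $\tau=\sigma=2s/(k+2)$. Theorem 2 and Theorem 3(i)–(ii) then both give $\min\{s/(2s+d),\sigma/d\}$. ∎

## C. Proof of Proposition 1

Remove convexity from the definition of $\mathcal H$. Lemma 1 and Step 5 of Appendix B.4 are unchanged, and they give the upper bound.

For the lower bound, partition $\mathcal X$ into cubes of side $w$. Partition $\mathcal Z=[0,1]^k$ into $\lceil w^{-\tau}\rceil^k$ equal cubes. On each decision cube, choose a 1-Lipschitz function supported there whose maximum and minimum are opposite and of order $w^\tau$. Assign these functions as evenly as possible to the context cubes, and call the function assigned to $Q$ by $\phi_Q$.

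For $x\in Q$, let $c(z;x,y)=y\phi_Q(z)$. Let $Y\in\{-1,1\}$ have conditional mean $\frac12w^{\sigma-\tau}\xi_Q\psi_Q(x)$. For fixed $z$, the objective consists of at most $Cw^{k\tau-d}$ bumps of height $O(w^\sigma)$. Assumption 3 follows from (3).

In Lemma 5 we have $\Delta\asymp w^\sigma$, and flipping a sign gives divergence at most $Cnw^{d+2\sigma-2\tau}$. Choosing $w\asymp n^{-1/(2\sigma+d-2\tau)}$ with a small constant gives regret at least $c_0n^{-\sigma/(2\sigma+d-2\tau)}$. Theorem 3(i) supplies the other term in $\alpha_{\rm Lip}$. Finally, $\sigma=\nu$ and $\tau=d/k$ for large $k$, which gives the stated limit. ∎
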